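# Regularization of periodic impulse control inequalities with smooth non-convex quasilinear operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Browder–Tikhonov regularization of a non-coercive quasi-variational inequality of impulse control type on the torus. The operator is a smooth, uniformly elliptic quasilinear operator that depends on the unknown only through its derivatives. It need not be convex. The intervention costs are bounded away from zero and semiconcave in the starting point. Solutions are in general not unique, even up to constants. We prove that, after an explicit constant is subtracted, the whole regularized family converges in $C^1$, and we characterize its limit. The constant vanishes exactly when the inequality is solvable. The convergence persists under data errors of smaller order than the regularization parameter. An example shows that it can fail for non-concave obstacle maps.

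**Keywords:** quasi-variational inequalities, regularization, non-coercive, impulse control, vanishing discount, selection principle.

## 1. Introduction

Let $\mathbb T=\mathbb R^N/\mathbb Z^N$. Consider the operator and the obstacle map

$$\mathcal Au=-\operatorname{div}a(x,\nabla u)+H(x,\nabla u),\qquad Mu(x)=\inf_{i\in I}\Big\{k_i(x)+\int u\,d\nu_i\Big\},$$

where the $k_i$ are positive costs and the $\nu_i$ are probability measures on $\mathbb T$. Put $\mathcal K(u)=\{v\in H^1(\mathbb T):v\le Mu\}$. Our quasi-variational inequality (QVI) is to find $u\in\mathcal K(u)$ with

$$\langle\mathcal Au-f,\,v-u\rangle\ge0\qquad\forall v\in\mathcal K(u).\tag{1}$$

The operator is unchanged when a constant is added to $u$, so it is not coercive. We regularize (1) by replacing $\mathcal A$ with $\mathcal A+\varepsilon\mathcal R$, where

$$\mathcal Ru=u-\mu\Delta u,\qquad\mu\ge0\text{ fixed}.$$

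**Special cases:**

(A) For $Mu(x)=\min_y\{k(x,y)+u(y)\}$ and linear $\mathcal A$, (1) is a periodic form of the impulse control problem of Bensoussan and Lions (1973).

(B) For $H=0$ and $\mu=1$, $\mathcal A$ is monotone and $\mathcal R$ is the duality map of $H^1$. This is the scheme of Giannessi and Khan (2000). Their motivating example is also a divergence-form operator without lower order terms.

(C) For $\mu=0$, the limit $\varepsilon\to0$ is the vanishing discount limit.

Giannessi and Khan sought to approximate a solution from noisy data, assuming only that one exists. They obtained weak convergence along subsequences, and convergence of the whole sequence when the solution is unique. For later results under additional hypotheses, see Ryazantseva (2007) and Khan, Tammer and Zalinescu (2015).

Some structure is needed, because the boundedness asserted in Theorem 4.2 of Giannessi and Khan (2000) fails in general. On $\mathbb R\times[0,\infty)$, take the operator $x\mapsto(x_1,0)$, the source $(1,1)$ and
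$$\mathcal K(v)=\mathbb R\times[0,\ v_2+v_2^2+(v_1-1)^2].$$
The only solution is $(1,0)$. With the regularizing operator $2x$, the only regularized solution is $(1/(1+2\varepsilon),\,1/(2\varepsilon))$.

For linear operators, the limit of $\varepsilon u_\varepsilon$ and the associated ergodic inequality were studied by Lions and Perthame (1986). Compactness gives convergent subsequences of the normalized solutions. Bayraktar, Cosso and Pham (2015) obtain such a result for robust switching problems. Since the limit problem has many solutions, the difficulty is to show that all subsequences have the same limit.

For convex Hamilton–Jacobi equations, this selection problem was solved by Davini, Fathi, Iturriaga and Zavidovique (2016). Their result was extended to convex second order equations by Mitake and Tran (2017) and Ishii, Mitake and Tran (2017). Without convexity, special cases are known (Gomes, Mitake and Tran, 2018), and convergence is false in general (Ziliotto, 2019).

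We solve the selection problem for (1) with no convexity assumption on $\mathcal A$. Suppose that the coefficients and $f$ are smooth, that $\mathcal A$ is uniformly elliptic, and that the costs are uniformly positive and semiconcave (Assumptions 2.1 and 2.2). Theorem 4.1 then gives

$$u_\varepsilon=\frac{\lambda}{\varepsilon}+u_0+o(1)\quad\text{in }C^1(\mathbb T).$$

Problem (1) is solvable exactly when $\lambda=0$. The function $u_0$ is the largest solution of (1), with source $f-\lambda$, that satisfies a family of integral inequalities given by the linearized problem. We know of no earlier convergence result for the whole family in impulse control with a non-convex operator and non-unique solutions. We do not treat boundary conditions, degenerate operators, or coefficients depending on $u$ itself.

The two-sided comparison with stationary measures follows Davini et al. (2016). In the convex case one uses the convexity of the set of subsolutions, which is lost here. We recover enough of it in two steps.

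1. We average two subsolutions at slightly different points, as in the convexity arguments of Alvarez, Lasry and Lions (1997). This produces a positive second order term that absorbs the non-convexity of the principal part.
2. An exponential change of unknown removes the remaining first order error.

Both steps preserve the constraint $u\le Mu$.

Section 2 fixes the hypotheses and recalls elliptic estimates. Section 3 contains the existence theory and the averaging construction. Section 4 proves convergence for exact and for noisy data, and ends with examples.

## 2. Preliminaries

Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^N$. We fix a finite $q>\max(N,2)$, with conjugate exponent $q'$, and take $0<\varepsilon\le1$.

**Assumption 2.1.** The coefficients satisfy $a\in C^3(\mathbb T\times\mathbb R^N;\mathbb R^N)$ and $H\in C^2(\mathbb T\times\mathbb R^N)$. For some constants $c_0,\Lambda>0$,
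$$D_pa\,\xi\cdot\xi\ge c_0|\xi|^2,\qquad|D_pa|+|D_pH|\le\Lambda,\qquad|D_xa|\le\Lambda(1+|p|).$$

**Assumption 2.2.** The set $I$ is nonempty. There is $k_0>0$ such that, for every $i\in I$, $k_i\ge k_0$ and $k_i-\frac\Lambda2|x|^2$ is concave on $\mathbb R^N$.

These assumptions are in force unless we say otherwise. The map $M$ is concave and order preserving, and $M(u+c)=Mu+c$ for constants $c$. Moreover $Mu\ge k_0+\min u$. At every point, $Mu$ is touched from above by a paraboloid with Hessian $\Lambda I$, whose gradient at that point is bounded independently of $u$.

Put $\mathcal A_\varepsilon=\mathcal A-\varepsilon\mu\Delta$. Let $A$ be the symmetric part of $D_pa$. Then $\mathcal Au=F(x,\nabla u,D^2u)$, where
$$F(x,p,X)=-A(x,p):X+H(x,p)-(\operatorname{div}_xa)(x,p).$$
The function $F$ is $C^2$ and affine in $X$. For $w\in W^{2,q}$, the derivative of $\mathcal A:W^{2,q}\to L^q$ at $w$ is
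$$\mathcal A'(w)\xi=-A(x,\nabla w):D^2\xi+D_pF(x,\nabla w,D^2w)\cdot\nabla\xi .$$

**DEFINITION 2.1** *A solution of the regularized problem is a function $u\in W^{2,q}$ such that*
$$u\le Mu,\qquad(\mathcal A+\varepsilon\mathcal R)u\le f\ \text{ a.e., with equality a.e. in }\{u<Mu\}.\tag{2}$$
*Solutions of (1) are defined in the same way, with $\varepsilon=0$.*

Such functions satisfy the corresponding variational inequalities in $H^1$. The set $\{u=Mu\}$ is called the contact set. We write GT for Gilbarg and Trudinger (1983).

**THEOREM 2.1** *Let $u\in H^1$ be a weak solution of $\mathcal A_\varepsilon u=g$ with $\|g\|_\infty\le G$. Then $\|\nabla u\|_{W^{1,s}}\le C$ for every $s<\infty$. The constant depends only on $s,G,N,\mu,c_0,\Lambda$, on $\|H(\cdot,0)\|_\infty$, and on the local $C^2$ bounds of $a$.*

This combines three standard estimates. Harnack's inequality (GT, Theorems 8.17 and 8.18), applied to $u-\min u$, bounds the oscillation of $u$. Tolksdorf (1984, Theorem 1) then gives a $C^{1,\beta}$ bound. Finally, difference quotients and the linear $L^s$ theory (GT, Chapter 9) give the stated bound.

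**THEOREM 2.2** (Bony, 1967) *Suppose that $u\in W^{2,q}$ has a local maximum at $x$, and let $\tilde A$ be a bounded, measurable, nonnegative matrix field. Then $\operatorname{ess\,limsup}_{y\to x}\,(-\tilde A:D^2u)(y)\ge0$.*

In particular, if $P$ is smooth and $u-P$ has a local maximum at $x$, then $\operatorname{ess\,limsup}_{y\to x}\mathcal A_\varepsilon u(y)\ge\mathcal A_\varepsilon P(x)$.

## 3. Auxiliary results and existence theorems

We begin with estimates that are uniform in $\varepsilon$. The proof uses the bounded penalization of Lewy and Stampacchia (1969) and the quadratic growth argument of Caffarelli and Kinderlehrer (1980).

**PROPOSITION 3.1** *(a) For $f\in L^\infty$, problem (2) has a solution. Every solution satisfies*
$$\|\varepsilon u\|_\infty+\|\nabla u\|_{W^{1,q}}\le C.$$
*The constant is independent of $\varepsilon$ and depends on $f$ only through $\|f\|_\infty$.*

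*(b) If $f\in C^1$, then also $\|D^2u\|_\infty\le C$, independently of $\varepsilon$.*

**Proof.** (a) Put $C_1=\|f\|_\infty+\|\mathcal A0\|_\infty$. Choose $C_2$ so that $\mathcal A_\varepsilon P(x)\ge-C_2$ for each of the paraboloids $P$ touching an obstacle from above at $x$. Fix $C_0>\|f\|_\infty+C_1+C_2$.

For $0<\eta<k_0$, let $\chi_\eta:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[0,\infty)$. We first solve
$$\mathcal A_\varepsilon u+\varepsilon u+C_0\chi_\eta(u-Mu)=f.\tag{3}$$

Take $\gamma\ge1$ so large that $\mathcal A_\varepsilon+\gamma$ is strongly monotone on $H^1$. To $w\in C(\mathbb T)$ assign the solution $u$ of
$$\mathcal A_\varepsilon u+\gamma u=(\gamma-\varepsilon)w+f-C_0\chi_\eta(w-Mw).$$
Comparison with constants gives $\gamma\|u\|_\infty\le(\gamma-\varepsilon)\|w\|_\infty+C_0+C_1$. So the map $w\mapsto u$ preserves the ball of radius $(C_0+C_1)/\varepsilon$. It is continuous and compact by Theorem 2.1. Schauder's theorem yields a solution of (3).

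Near a minimum point of $u$ the penalty vanishes, because $u\le Mu-k_0$ at that point. Theorem 2.2, applied at the extreme points of $u$, gives $|\varepsilon u|\le C_1$.

Suppose that $u-Mu$ had a positive maximum. The penalty would equal $C_0$ near that point, and Theorem 2.2 would give $C_0\le\|f\|_\infty+C_1+C_2$. Hence $u\le Mu$. By Theorem 2.1 we can let $\eta\to0$ along a subsequence, weakly in $W^{2,q}$ and strongly in $C^1$. The limit solves (2).

Now let $u$ be any solution of (2). As above, $|\varepsilon u|\le C_1$. At almost every contact point $u$ is twice differentiable and is touched from above by one of the paraboloids, so $\mathcal A_\varepsilon u\ge-C_2$ there. Thus $|\mathcal A_\varepsilon u|\le C$ a.e., and Theorem 2.1 applies.

(b) By (a), $u$ solves a uniformly elliptic linear equation $-\tilde A:D^2u=g$, with $\tilde A$ uniformly Hölder continuous and $g$ uniformly bounded. Off the contact set, $g$ agrees with a uniformly Hölder continuous function.

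Let $y$ be a contact point and $P$ the touching paraboloid. The nonnegative function $P-u$ vanishes at $y$. Harnack's inequality (GT, Theorems 9.20 and 9.22) gives $0\le P-u\le Cr^2$ on $B_r(y)$, for $r\le2$. Therefore $|D^2u|\le C$ a.e. on the contact set.

If $x$ has distance $r\in(0,1]$ from the contact set, use this growth bound at a nearest contact point, and then the interior Schauder estimate on $B_r(x)$. This gives $|D^2u(x)|\le C$. At all other points use the Schauder estimate on $B_1(x)$. ■

The next comparison principle allows errors in $L^q$.

**PROPOSITION 3.2** *For every $L$ there are $C,c>0$, independent of $\varepsilon$, with the following property. Let $\psi,v\in W^{2,q}$ have gradients of $W^{1,q}$ norm at most $L$, and let one of them have Hessian bounded by $L$. Suppose that $g,e\in L^q$, $\kappa\ge0$, and*
$$\psi\le M\psi+\kappa,\qquad(\mathcal A+\varepsilon\mathcal R)\psi\le g+e\ \text{ a.e.},$$
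$$(\mathcal A+\varepsilon\mathcal R)v\ge g\ \text{ a.e. in }\{v<Mv-\kappa\}.$$
*If $n:=\kappa+\|e\|_q\le c$, then $\psi-v\le Cn/\varepsilon$.*

**Proof.** The hypotheses persist when $\kappa$ is increased, so it suffices to treat $n>0$. Write
$$\mathcal A_\varepsilon\psi-\mathcal A_\varepsilon v=\mathbf L(\psi-v),\qquad\mathbf L=-\tilde A:D^2+b\cdot\nabla .$$
Here $\tilde A$ is uniformly elliptic and Hölder continuous. The drift $b$ can be taken bounded, because one of the two Hessians is bounded.

For a large $\gamma$ depending on $L$, the linear $L^q$ theory gives $\eta\in W^{2,q}$ with
$$\mathbf L\eta+\gamma\eta=e,\qquad\|\eta\|_\infty\le Cn.$$
Let $\xi$ be the function with bounded Hessian among $\psi$ and $v$, minus its mean. Put $m=C'n$, where $C'$ is so large that $mk_0>5n+2\|\eta\|_\infty$. Choose $c$ so that $m\le1$. Let $x$ be a maximum point of
$$\Theta=\psi-v-m\xi-\eta .$$

Suppose that $v(x)\ge Mv(x)-\kappa$. Then, for some $i$,
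$$v(x)\ge k_i(x)+\int v\,d\nu_i-2n,\qquad\psi(x)\le k_i(x)+\int\psi\,d\nu_i+n.$$
For either choice of $\xi$ this gives
$$\Theta(x)\le\int\Theta\,d\nu_i-mk_0+5n+2\|\eta\|_\infty<\max\Theta,$$
a contradiction.

Thus $x$ lies in the open set $\{v<Mv-\kappa\}$. Near $x$ we have
$$\mathbf L\Theta+\varepsilon(\psi-v)\le\gamma\eta-m\mathbf L\xi\le Cn\quad\text{a.e.}$$
Theorem 2.2 gives $\varepsilon(\psi-v)(x)\le Cn$. Since $\psi-v$ differs from $\Theta$ by at most $Cn$, the assertion follows. ■

**THEOREM 3.1** *Let $f\in C^2$. Problem (2) has a unique solution $u_\varepsilon$. There is exactly one constant $\lambda$ for which (1) with source $f-\lambda$ is solvable. The functions*
$$v_\varepsilon=u_\varepsilon-\lambda/\varepsilon$$
*are bounded in $W^{2,\infty}$ as $\varepsilon\to0$. Each of their cluster points in $C^1$ solves (1) with source $f-\lambda$.*

**Proof.** Uniqueness follows from Propositions 3.1 and 3.2.

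By Proposition 3.1, along a subsequence $\varepsilon u_\varepsilon$ tends to a constant $\lambda$, and $u_\varepsilon$ minus its mean converges in $C^1$ and weakly in $W^{2,q}$. Since $F$ is affine in $X$, the limit solves (1) with source $f-\lambda$.

Conversely, let $u$ solve (1) with source $f-\lambda$, for some constant $\lambda$. Apply Proposition 3.2 to $u+\lambda/\varepsilon$ and $u_\varepsilon$, in both orders, with $e=\pm\varepsilon\mathcal Ru$. For small $\varepsilon$ we obtain $\|u_\varepsilon-\lambda/\varepsilon-u\|_\infty\le C$. Hence $\lambda=\lim\varepsilon u_\varepsilon$ is unique, and $v_\varepsilon$ is bounded. The last assertion follows by the same passage to the limit. ■

We now construct the average that replaces a convex combination of subsolutions.

**PROPOSITION 3.3** *Let $f\in C^2$ and $L\ge\Lambda$. Let $u,v$ and their first and second derivatives be bounded by $L$, the Hessians in operator norm. Suppose that*
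$$u\le Mu,\quad v\le Mv,\qquad\sigma:=f-\mathcal Au\ge0,\quad(\mathcal A+\varepsilon\mathcal R)v\le f.$$
*Put $\omega=\|v-u\|_{C^1}$. For each $t\in(0,\frac12]$ there is $z_t\in W^{2,\infty}$ such that $|z_t|\le\omega$, the function $w=u+tz_t$ satisfies $w\le Mw$, and*
$$t\mathcal A'(u)z_t-\sigma\le t\big[-\varepsilon\mathcal Ru+C\varepsilon(\omega+\varepsilon)+C|\nabla z_t|^2+r_t\big]\quad\text{a.e.}\tag{4}$$
*Here $C$ depends only on $L$ and the data, and $r_t\to0$ in $L^q$ as $t\to0$.*

**Proof.** Put $\theta=4L$ and define
$$w(x)=\max_{d\in\mathbb R^N}\Big\{(1-t)u(x-td)+tv(x+(1-t)d)-\frac\theta2\,t(1-t)|d|^2\Big\}.\tag{5}$$

*Step 1: the derivatives of $w$.* The expression in braces is strongly concave in $d$. Let $d=d(x)$ be its maximizer, and put
$$x_0=x-td,\quad x_1=x+(1-t)d,\qquad p_0=\nabla u(x_0),\quad p_1=\nabla v(x_1).$$
Then
$$x=(1-t)x_0+tx_1,\qquad p_1-p_0=\theta d.\tag{6}$$

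The second relation gives $|d|\le\omega/(3L)$. It also shows that $d$ is Lipschitz with constant $2/3$. Hence $x\mapsto x_0$ and $x\mapsto x_1$ are bi-Lipschitz homeomorphisms of $\mathbb T$, uniformly in $t$. Statements that hold a.e. for $u$ and $v$ may therefore be used at $x_0$ and $x_1$, for a.e. $x$.

The maximizer being unique, $\nabla w=(1-t)p_0+tp_1$. Put
$$X_0=D^2u(x_0),\quad X_1=D^2v(x_1),\quad Y=X_1-X_0,\quad Q=\big(\theta I-tX_0-(1-t)X_1\big)^{-1}.$$
The eigenvalues of $Q$ lie in $[1/(5L),1/(3L)]$. Differentiating (6) gives $Dd=QY$, and so
$$D^2w=(1-t)X_0+tX_1+t(1-t)\,YQY\quad\text{a.e.}\tag{7}$$

*Step 2: the constraint.* Taking $d=0$ in (5) shows that $w\ge(1-t)u+tv$. By semiconcavity,
$$(1-t)k_i(x_0)+tk_i(x_1)\le k_i(x)+\tfrac\Lambda2t(1-t)|d|^2 .$$
Since $u\le Mu$, $v\le Mv$ and $\theta\ge\Lambda$, it follows that
$$w(x)\le k_i(x)+\int\big((1-t)u+tv\big)\,d\nu_i\le k_i(x)+\int w\,d\nu_i$$
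for all $i$. Thus $w\le Mw$.

*Step 3: the distance from $u$.* Put $z_t=(w-u)/t$. Step 2 gives $z_t\ge-\omega$. Using $v\le u+\omega$ and $D^2u\le LI$ in (5), we get $z_t\le\omega$.

By (6), $\nabla z_t=\theta d+(p_0-\nabla u(x))/t$. Therefore
$$3L|d|\le|\nabla z_t|\le5L|d|.\tag{8}$$

As $t\to0$, the uniformly bi-Lipschitz maps $x\mapsto x_0$ converge uniformly to the identity. Approximating $D^2u$ in $L^q$ by continuous functions, we see that $X_0\to D^2u$ in $L^q$. By (7),
$$D^2w\to D^2u\quad\text{in }L^q.\tag{9}$$

*Step 4: the differential inequality.* Put $G(x,p,X)=F(x,p,X)-f(x)$, and restrict $G$ to the segment from $(x_0,p_0,X_0)$ to $(x_1,p_1,X_1)$. Because $G$ is affine in $X$, (6) bounds the second derivative of this restriction by $C(|d|^2+|d||Y|)$. No term of order $|Y|^2$ occurs.

On the other hand, ellipticity gives $A:YQY\ge c_0|Y|^2/(5L)$. By (7), for some $c>0$,
$$\mathcal Aw-f\le(1-t)G(x_0,p_0,X_0)+tG(x_1,p_1,X_1)+Ct\big(|d|^2+|d||Y|\big)-ct|Y|^2 .$$

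The first value of $G$ is nonpositive. For the second,
$$\begin{aligned}G(x_1,p_1,X_1)&\le-\varepsilon v(x_1)+\varepsilon\mu\operatorname{tr}X_1\\&\le-\varepsilon\mathcal Ru(x)+C\varepsilon\omega+C\varepsilon|Y|+C|X_0-D^2u(x)|.\end{aligned}$$
By Young's inequality, the term $-c|Y|^2$ absorbs $C(|d|+\varepsilon)|Y|$ at the price of $C(|d|^2+\varepsilon^2)$. Hence
$$\mathcal Aw-f\le t\big[-\varepsilon\mathcal Ru+C\varepsilon(\omega+\varepsilon)+C|d|^2+C|X_0-D^2u|\big].\tag{10}$$

Finally, again because $F$ is affine in $X$,
$$\big|\mathcal Aw-\mathcal Au-t\mathcal A'(u)z_t\big|\le Ct|\nabla z_t|\big(t|\nabla z_t|+|D^2w-D^2u|\big).$$
By (8) and (9), the right-hand side is $o(t)$ in $L^q$. Combining this with (8) and (10) proves (4). ■

## 4. Regularization

Let $f\in C^2$, and let $\lambda$ be the constant of Theorem 3.1. Denote by $\mathcal S$ the set of solutions of (1) with source $f-\lambda$. For $w\in\mathcal S$, put $\sigma_w=f-\lambda-\mathcal Aw\ge0$.

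**DEFINITION 4.1** *A multiplier at $w\in\mathcal S$ is a probability density $\rho\in L^{q'}$ such that*
$$\int\rho\,\big[\mathcal A'(w)(\zeta-w)-\sigma_w\big]\,dx\ge0\quad\text{for all }\zeta\in W^{2,q}\text{ with }\zeta\le M\zeta.\tag{11}$$
*The solution $w$ is called admissible if $\int\rho\,\mathcal Rw\,dx\le0$ for every multiplier $\rho$ at $w$.*

The multipliers play the role of the Mather measures of the problem linearized at $w$. If $\mathcal A$ is linear, they do not depend on $w$.

**THEOREM 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $f\in C^2$ and $\mu\ge0$. Then $\mathcal S$ has a largest admissible element $u_0$, and*
$$u_\varepsilon-\lambda/\varepsilon\longrightarrow u_0\quad\text{in }C^{1,\beta}(\mathbb T)\text{ for every }\beta<1.$$
*In particular, if (1) is solvable, the whole family $u_\varepsilon$ converges strongly to a solution of (1). If it is not solvable, $|u_\varepsilon|\to\infty$ uniformly.*

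**Proof.** Replacing $f$ by $f-\lambda$, we may assume that $\lambda=0$.

*Step 1: every cluster point is admissible.* Let $u_{\varepsilon_j}\to u$ in $C^1$, where $\varepsilon_j\to0$. Let $\rho$ be a multiplier at $u$. Fix $j$, and apply Proposition 3.3 with $\varepsilon=\varepsilon_j$ and $v=u_{\varepsilon_j}$. By Theorem 3.1, the constant $C$ in (4) is independent of $j$.

Put $K=C/c_0$, and let $g$ be a primitive of
$$g'(s)=\min\{1,\,e^{K(s-\omega)}\}.$$
Then $g$ is convex and $0<g'\le1$. On $[-\omega,\omega]$ it is smooth, with $g''=Kg'$ and $1-g'\le2K\omega$. Define
$$\zeta=u+t\,g(z_t).$$

We claim that $\zeta\le M\zeta$. The function $\Gamma(r,s)=r+t\,g((s-r)/t)$ is convex and nondecreasing in both variables. It also satisfies $\Gamma(r+c,s+c)=\Gamma(r,s)+c$. With $w=u+tz_t$ we have $\zeta=\Gamma(u,w)$. Since $u\le Mu$ and $w\le Mw$, Jensen's inequality gives, for every $i$,
$$\zeta(x)\le k_i(x)+\Gamma\Big(\int u\,d\nu_i,\int w\,d\nu_i\Big)\le k_i(x)+\int\zeta\,d\nu_i .$$
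This proves the claim.

By the chain rule, with $g'$ evaluated at $z_t$,
$$\mathcal A'(u)(\zeta-u)-\sigma_u=g'\big[t\mathcal A'(u)z_t-\sigma_u\big]-(1-g')\sigma_u-tKg'\,A\nabla z_t\cdot\nabla z_t .$$
The middle term is nonpositive. By the choice of $K$, the last term cancels the quadratic term in (4). As $\mathcal Ru$ is bounded and $1-g'\le2K\omega$, we obtain
$$\mathcal A'(u)(\zeta-u)-\sigma_u\le t\big[-\varepsilon\mathcal Ru+C'\varepsilon(\omega+\varepsilon)+|r_t|\big],$$
with $C'$ independent of $t$ and $j$.

Integrate against $\rho$ and use (11). Dividing by $t\varepsilon$ and letting $t\to0$ gives
$$\int\rho\,\mathcal Ru\,dx\le C'\big(\|u_{\varepsilon_j}-u\|_{C^1}+\varepsilon_j\big).$$
Letting $j\to\infty$ shows that $u$ is admissible.

*Step 2: every admissible solution lies below every cluster point.* Let $w$ be admissible. Since $M$ is concave, the set
$$\mathcal C=\big\{c\,[\mathcal A'(w)(\zeta-w)-\sigma_w]+h:\ c>0,\ \zeta\in W^{2,q},\ \zeta\le M\zeta,\ 0\le h\in L^q\big\}$$
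is a convex cone in $L^q$. A nonzero element of $L^{q'}$ that is nonnegative on $\mathcal C$ is a positive multiple of a multiplier at $w$. By admissibility and the Hahn–Banach theorem, $-\mathcal Rw$ belongs to the closure of $\mathcal C$.

Given $\eta>0$, we can therefore find $c>0$, $\zeta\le M\zeta$ and $e\in L^q$ with
$$c\,[\mathcal A'(w)(\zeta-w)-\sigma_w]+\mathcal Rw\le e,\qquad\|e\|_q\le\eta.$$
For $\varepsilon c\le1$, put $\psi=w+\varepsilon c(\zeta-w)$. Then $\psi\le M\psi$. Since $\sigma_w\ge\varepsilon c\,\sigma_w$,
$$\begin{aligned}(\mathcal A+\varepsilon\mathcal R)\psi-f&=-\sigma_w+\varepsilon c\,\mathcal A'(w)(\zeta-w)+\varepsilon\mathcal Rw+o(\varepsilon)\\&\le\varepsilon e+o(\varepsilon),\end{aligned}$$
with the remainder measured in $L^q$.

Proposition 3.2 gives $\psi-u_\varepsilon\le C(\eta+o(1))$. Here $C$ does not depend on $\eta$, because $\psi\to w$ in $W^{2,q}$. Letting first $\varepsilon\to0$ and then $\eta\to0$, we find $w\le u$ for every cluster point $u$.

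*Step 3: conclusion.* Cluster points exist by Theorem 3.1. By Steps 1 and 2, each of them is the largest admissible solution, so there is only one. The bound in $W^{2,\infty}$ gives convergence in $C^{1,\beta}$. The last two assertions follow because (1) is solvable exactly when $\lambda=0$. ■

**REMARK 4.1** Multipliers exist at every $w\in\mathcal S$. Otherwise $w+c$ would be admissible for every constant $c$, contrary to Theorem 4.1. If $H=0$ and $u_0<Mu_0$ everywhere, the only multiplier at $u_0$ is $\rho=1$. We then recover the classical normalization $\int u_0=0$.

We turn to noisy data $(a_n,H_n,f_n,M_n)$, with regularization parameters $\varepsilon_n\to0$.

**Assumption 4.1.** The coefficients $a_n,H_n$ satisfy Assumption 2.1 with the same $c_0,\Lambda$. Moreover, $(a_n-a)/\varepsilon_n\to0$ locally in $C^2$, and $(H_n-H)/\varepsilon_n\to0$ locally uniformly.

**Assumption 4.2.** The $f_n$ are bounded in $L^\infty$, and $\|f_n-f\|_q/\varepsilon_n\to0$.

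**Assumption 4.3.** The maps $M_n$ satisfy Assumption 2.2 with the same $k_0,\Lambda$. The numbers $\kappa_n=\sup_u\|M_nu-Mu\|_\infty$ satisfy $\kappa_n/\varepsilon_n\to0$.

**THEOREM 4.2** *Let the hypotheses of Theorem 4.1 and Assumptions 4.1–4.3 hold. The regularized problems with noisy data are solvable. For any choice of their solutions $\tilde u_n$,*
$$\tilde u_n-\lambda/\varepsilon_n\longrightarrow u_0\quad\text{in }C^1(\mathbb T).$$

**Proof.** Proposition 3.1(a) gives existence, and a bound for $\nabla\tilde u_n$ in $W^{1,q}$ that is uniform in $n$. Let $\mathcal A^{(n)}$ be the noisy operator, and put
$$e_n=f_n-f+\mathcal A\tilde u_n-\mathcal A^{(n)}\tilde u_n.$$
Then $\|e_n\|_q=o(\varepsilon_n)$. We have $\tilde u_n\le M\tilde u_n+\kappa_n$ and $(\mathcal A+\varepsilon_n\mathcal R)\tilde u_n\le f+e_n$, with equality in $\{\tilde u_n<M\tilde u_n-\kappa_n\}$.

The Hessians of $u_{\varepsilon_n}$ are uniformly bounded, so Proposition 3.2 applies in both orders. For large $n$ it gives
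$$\|\tilde u_n-u_{\varepsilon_n}\|_\infty\le C(\kappa_n+\|e_n\|_q)/\varepsilon_n\to0 .$$
Theorem 4.1 and the compact embedding $W^{2,q}\subset C^1$ complete the proof. ■

The usual cost $k_0+c\operatorname{dist}(x,y)$ is not semiconcave at $x=y$. The next proposition covers it.

**PROPOSITION 4.1** *Let $Mu(x)=\min_y\{k(x,y)+u(y)\}$, where $k$ is positive and Lipschitz on $\mathbb T\times\mathbb T$. Suppose that, for every $s>0$, $k(\cdot,y)$ is semiconcave outside $B_s(y)$, uniformly in $y$. Then Theorem 4.1 holds with this hypothesis in place of Assumption 2.2.*

**Proof.** Let $\chi_s$ be a smooth cut-off function supported in $B_s$ and equal to $1$ on $B_{s/2}$, with $0\le\chi_s\le1$ and $|\nabla\chi_s|\le C/s$. Put
$$k^s(x,y)=k(x,y)+\chi_s(x-y)\big(k(y,y)-k(x,y)\big).$$
This cost satisfies Assumption 2.2. Its Lipschitz constant in $x$ is bounded independently of $s$.

Let $u$ solve (2), or (1) with a source $f-\lambda$, for either cost. Then $\operatorname{osc}u\le\max k$. By Theorem 2.2, $\varepsilon u$ or $\lambda$ is bounded independently of $s$.

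If a ball of radius $r$ contains a contact point $y$, then $\min\{u,\,u(y)-Cr\}$ is a weak supersolution in that ball, up to a bounded source term. It differs from the subsolution $u$ by at most $2Cr$. In any other ball $u$ is itself a solution. In both cases the weak Harnack inequality (GT, Theorem 8.18) gives
$$\operatorname{osc}_{B_{r/4}}u\le\vartheta\operatorname{osc}_{B_r}u+Cr,$$
with $\vartheta<1$ and $C$ independent of $s$ and $\varepsilon$.

For small $s$ we thus have $|u(x)-u(y)|\le\frac12\min k$ whenever $\operatorname{dist}(x,y)\le s$. The constraints in which the two costs differ are then strictly satisfied, for $u$ and for all functions uniformly close to it. Hence both costs have the same solutions. They also have the same multipliers, since by convexity (11) need only be tested near $w$. Now apply Theorem 4.1 to $k^s$. ■

**REMARK 4.2** *Theorem 4.1 does not follow from uniqueness up to constants. Such uniqueness fails, for suitable $f$ and $k$, for every operator $\mathcal A$ in our class.*

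Choose smooth functions $b:\mathbb T\to[-2,0]$ and $\chi:\mathbb T\to[0,1]$, and points $y_0,y_1$, with $b(y_j)=-2$ and $\chi(y_j)=j$. Arrange that $b=0$ on a neighbourhood $U$ of $\operatorname{supp}\nabla\chi$. Put
$$k(x,y)=2+\chi(x)(1-\chi(y)).$$
Take $f\in C^2$ with $f\ge\max\{\mathcal Ab,\mathcal A(b+\chi)\}$, and with equality outside $U$. Both $b$ and $b+\chi$ satisfy $u\le Mu$. Both are in contact on $U$, with targets $y_1$ and $y_0$ respectively. So both solve (1).

We finish by showing that the averages $\int u\,d\nu_i$ cannot be replaced by general smooth order preserving functionals. The use of two slow transitions with an oscillating ratio comes from Vigeral (2013) and Ziliotto (2019).

**PROPOSITION 4.2** *Let $N=1$, $\mathcal Au=-u''$ and $\mu=0$. There are a smooth $f$ and an obstacle map*
$$Mu(x)=\min_{i=1,2}\big\{k_i(x)+\Phi_i(u(y_1),u(y_2))\big\}$$
*with the following properties. The $k_i\ge1$ are smooth. The $\Phi_i$ are smooth, nondecreasing, and commute with the addition of constants. Problem (1) is solvable, but for some $\varepsilon_j\to0$ there is a bounded sequence of solutions of (2) with two distinct cluster points.*

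**Proof.** Take open arcs $J_1\ni y_1$ and $J_2\ni y_2$ with disjoint closures. Choose smooth functions $h,\chi,\sigma$, with values in $[0,1]$, such that:

- $\{h>0\}=J_1\cup J_2$ and $h(y_i)=1$;
- $\chi=1$ near $\bar J_1$ and $\chi=0$ near $\bar J_2$;
- $\{\sigma=0\}=\bar J_1\cup\bar J_2$.

Put $b=3-4\chi-h$ and $f=\sigma-b''$. Write $\delta u=u(y_1)-u(y_2)+4$, and define
$$Mu=\min\big\{5-4\chi+u(y_1)-g_1(\delta u),\ \ 1+u(y_2)+g_2(\delta u)\big\}.$$
The smooth functions $g_i$, with $g_i(0)=0$ and $0\le g_i'\le1$, will be chosen below. Since $Mb=b+h$, the function $b$ solves (1).

Let $s=\pm\frac12$ and let $D>0$ be small. Let $v$ solve the ordinary obstacle problem
$$v\le O:=h+\min\{s+D,\ s+4\chi\},\qquad\varepsilon v-v''\le\sigma-\varepsilon b,$$
with equality where $v<O$. Fix a smooth $\xi\ge0$ with $\xi=0$ near $\bar J_1$ and $\xi''=-5$ near $\bar J_2$.

For small $D$ and $\varepsilon$, the function $v_-=s+D\chi-\varepsilon\xi$ is a subsolution. Indeed $v_-\le O$, and the required inequality is
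$$\varepsilon(v_-+b+\xi'')-D\chi''\le\sigma.$$
Its left-hand side is negative near $\bar J_1\cup\bar J_2$, and elsewhere $\sigma$ has a positive lower bound. Hence $v\ge v_-$.

On $J_1$ we have $v\ge s+D$, with equality at the endpoints, and $v''\ge-C\varepsilon$. So $v\le s+D+C\varepsilon$ there. Near $y_1$ the equation holds and gives $v''<0$. On $J_2$ we have $v\ge s-C\varepsilon$ and $v''>0$, with $v\le s$ at the endpoints. Consequently the numbers
$$l_1=v(y_1)-s-D,\qquad l_2=s-v(y_2)$$
lie in $(0,C\varepsilon]$. If $g_i(D+l_1+l_2)=l_i$ for $i=1,2$, then $M(b+v)=b+O$, and $b+v$ solves (2).

Perform this construction with $D_j=4^{-j}D_0$ and $s_j=(-1)^j/2$, for $j\ge2$ and small $D_0$. Choose $\varepsilon_j\to0$ inductively, so small that the numbers $l_i^j$ decrease in $j$ and satisfy $l_i^j\le D_j^{\,j}$.

The nodes $D_j+l_1^j+l_2^j$ lie in $(D_j,2D_j)$. Join the prescribed values at consecutive nodes by rescaled copies of one smooth monotone step. Set $g_i=0$ on $(-\infty,0]$, and let $g_i$ be constant beyond the largest node. The resulting functions are $C^\infty$, with $0\le g_i'\le1$ if $D_0$ is small.

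The corresponding solutions $u_j$ of (2) are bounded in $W^{2,\infty}$, since the obstacles $O$ are uniformly bounded and semiconcave. They satisfy $u_j(y_2)=2+(-1)^j/2+o(1)$, so they have at least two cluster points. ■
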